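\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\om}{{\otimes m}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tN}{\mathcal{N}}
\newcommand{\tQ}{\mathcal{Q}}
\newcommand{\tR}{\mathcal{R}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\Ys}{\mathcal{Y}^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Finite Obstructions to Exact Partitioning \\ of Sparse High-order Planted Models}
\author{Claude}
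\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke and Honorio proposed to partition a planted $m$-uniform hypergraph by a convex program with a tensor nuclear norm constraint. We ask whether a bounded number of hyperedges, unrelated to the planted clusters, can defeat this program. For sparse hypergraphs of order $m\ge3$ they can, and they determine its recovery threshold. For a fixed number of clusters of size $k$ and edge probabilities $ak^{-m/2}$ and $bk^{-m/2}$, the threshold for recovery with high probability depends only on $a-b$. It equals $4/\sqrt3$ for $m=3$, $3\sqrt3/2$ for $m=4$, and $\sqrt2\,m!/m^{m/2}$ for $m\ge5$, where the obstruction is a single pair of hyperedges. At density $n^{-\alpha}$ with $\alpha>1$, we relate the threshold to an extremal problem on finite hypergraphs, which we solve when $m=3$ or $\alpha>(m+1)/3$. The proof also gives the limit of the spectral norm of a sparse centered adjacency tensor, which was known up to constant factors.
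\end{abstract}

\section{Introduction}

A high-order planted model hides $r$ clusters of size $k$ among $n$ vertices. A set of $m$ vertices becomes a hyperedge with probability $p$ if it lies in one cluster, and with probability $q<p$ otherwise. \citet{KH} proposed to recover the clusters by maximizing the correlation with the adjacency tensor under a tensor nuclear norm constraint. Their program neither reduces the hypergraph to a graph nor rounds its solution.

The nuclear norm puts very different prices on large and small structures. A cluster covers $k^m$ entries of the tensor at a cost of $k^{m/2}$. Per unit of nuclear norm, its advantage over the background is therefore
\[
\lambda:=(p-q)k^{m/2}.
\]
A single hyperedge has constant cost and constant reward. For graphs this comparison is harmless, because exact recovery already requires $\lambda$ to diverge. For $m\ge3$, however, $\lambda$ can stay bounded while every vertex lies in polynomially many hyperedges of its own cluster. The program may then prefer to spend part of its budget on a few accidental hyperedges. This leads to our question: \emph{which finite hypergraphs defeat the program, and are they the only obstruction?}

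We show that the relevant hypergraphs at density $n^{-\alpha}$, $\alpha>1$, are those in which any $s$ edges cover at least $\alpha s$ vertices. The program succeeds once $\lambda$ exceeds the supremum of their spectral norms. If $m=3$ or $\alpha>(m+1)/3$, the supremum is attained by a \emph{book}, a family of edges sharing $m-1$ vertices, and a copy of this book defeats the program for smaller $\lambda$. The threshold is then the step function
\[
\lambda=\frac{m!}{m^{m/2}}\sqrt{\left\lfloor\frac{m-1}{\alpha-1}\right\rfloor}\,.
\]
It contains no logarithm, and it depends on the background density only through its exponent.

\textbf{Related Works.} The program extends the matrix relaxation of \citet{CX}. Its analysis in \citet{KH} states a sufficient condition with an unspecified constant, using the subgradients of \citet{YZ}. More subgradients were found by \citet{GJL}. The statistical threshold for exact recovery in hypergraph block models lies at edge probabilities of order $n^{1-m}\log n$ \citep{KBG,ZT}, far below the scale $n^{-m/2}$ at which we show that the program stops working.

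The spectral norm of a centered adjacency tensor underlies the second eigenvalue of \citet{FW}. \citet{ZZ21} and \citet{Boe} bounded the norms of sparse random tensors with logarithmic losses. \citet{LP} removed the logarithms from the condition for a spectral gap, proving that a random hypergraph has one when its number of edges is much larger than $n^{m/2}$. \citet{ZZ26} determined the order of the expected norm of a centered Bernoulli tensor at every sparsity; see also \citet{LL}. These results hold up to constant factors, whereas our question requires the limit. For graphs, \citet{KS} showed that the largest star determines the top eigenvalue in the sparse range. Books are the analogue of stars, but we will see that they are not always extremal.

\textbf{Summary of our contributions.}
\begin{itemize}
\item We determine the recovery threshold of the program in sparse planted models, including its constant (Theorem~\ref{thm:main}). As a consequence, the sufficient condition stated in \citet{KH} is incorrect for sparse models of order $m\ge5$.
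\item We solve the underlying extremal problem for $m=3$ and for $\alpha>(m+1)/3$ (Theorem~\ref{thm:book}).
\item We find the limiting norm of the centered adjacency tensor at density $n^{-\alpha}$ for all but countably many $\alpha\in(1,m)$. For $m\ge5$, we show that the spectral gap of a random hypergraph opens at $\sqrt2\,(n/m)^{m/2}$ edges (Theorem~\ref{thm:norm}).
\end{itemize}

\section{Preliminaries}
\subsection{Notations}

The order $m\ge3$ and the exponent $\alpha\in(1,m)$ are fixed, and $n\to\infty$. An event holds \emph{with high probability} if its probability tends to $1$. For a vector $x$ and a set $e$ of indices, let $x_e:=\prod_{v\in e}x_v$. We write $|x|$ for the vector of absolute values and $\one$ for the all-one vector.

Tensors are real and carry the entrywise inner product and the entrywise norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$. The spectral and nuclear norms of a symmetric tensor are
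\[
\norm{\tT}:=\max_{\norm{x}_2=1}|\ip{\tT}{x^\om}|,\qquad
\norm{\tT}_*:=\inf\Big\{\sum_i|\beta_i|:\tT=\sum_i\beta_i\,x^{(i)\om},\ \norm{x^{(i)}}_2=1\Big\}.
\]
Thus $\ip{\tT}{\tT'}\le\norm{\tT}\,\norm{\tT'}_*$. By a theorem of \citet{Ban}, $\norm{\tT}$ is also the maximum of $\ip{\tT}{x^{(1)}\otimes\dots\otimes x^{(m)}}$ over all $m$-tuples of unit vectors.

We will use the following consequence of summation by parts. Let $z_1\ge z_2\ge\dots\ge0$, and let $(j(e))_e$ be a finite family of indices, at most $Dj$ of which are at most $j$, for every $j$. Then
\begin{equation}\label{eq:abel}
\sum_e z_{j(e)}\le D\sum_j z_j.
\end{equation}

\subsection{High-order Planted Models}

\begin{definition}[\citealp{KH}]
The model $\mathcal M(n,m,r,k,p,q)$ has disjoint clusters $V_1,\dots,V_r\subset[n]$ of size $k$, and parameters $0\le q<p\le1$. Each $m$-subset of $[n]$ is an edge independently, with probability $p$ if it is contained in a cluster and $q$ otherwise.
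\end{definition}

We condition on the clusters throughout. Let $y^{(i)}$ be the indicator vector of $V_i$, let $L$ be the span of these vectors, and let $\Ys:=\sum_i y^{(i)\om}$ be the agreement tensor. The adjacency tensor $\tA$ has entry $1$ at the $m!$ orderings of each edge and $0$ elsewhere.

\textbf{Remark on diagonal entries.} \citet{KH} describe two conventions for entries with a repeated index. One sets them to zero, and the other, which they adopt, makes them random as well. We use the first, so that the hypergraph is uniform. Our negative result, Theorem~\ref{thm:main}(b), holds under both.

\subsection{Sparse Hypergraphs and Books}

For a set $F$ of edges, $V(F)$ denotes their union.

\begin{definition}
A finite $m$-uniform hypergraph $H$ is \emph{$\alpha$-sparse} if $|V(F)|\ge\alpha|F|$ for every nonempty $F\subset E(H)$. It is \emph{strictly $\alpha$-sparse} if all these inequalities are strict. Put
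\[
\Lambda(H):=m^{m/2}\max_{\norm{x}_2=1}\sum_{e\in E(H)}x_e,\qquad
\Lambda_m(\alpha):=\sup_{H\ \alpha\text{-sparse}}\Lambda(H),\qquad c_m:=\frac{m!}{m^{m/2}}.
\]
\end{definition}

The adjacency tensor of $H$ has spectral norm $c_m\Lambda(H)$. This number is also called the $2$-spectral radius of $H$ \citep{Nik}.

The \emph{book} $B_s$ consists of $s$ edges containing a common $(m-1)$-set, its \emph{spine}. The Cauchy--Schwarz and AM--GM inequalities give $\Lambda(B_s)=\sqrt s$. The book $B_s$ is $\alpha$-sparse exactly when $s\le t$, where from now on
\[
t:=\left\lfloor\frac{m-1}{\alpha-1}\right\rfloor\ge1.
\]
Hence $\Lambda_m(\alpha)\ge\sqrt t$. The supremum is finite. Indeed, Hall's theorem assigns distinct vertices $\pi(e)\in e$ to the edges of an $\alpha$-sparse hypergraph, and each $(m-1)$-set lies in at most $t$ edges. So $(\sum_e x_e)^2\le\sum_e x_{e\setminus\pi(e)}^2\le t$ for every unit vector $x$.

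We call $\alpha$ \emph{explicit} if $m=3$ or $\alpha>(m+1)/3$. We call $\alpha$ \emph{generic} if it is irrational, or if it is explicit and $(m-1)/(\alpha-1)$ is not an integer.

\section{Exact Partitioning in the Sparse Regime}

The program of \citet{KH} is the following problem over symmetric tensors:
\begin{equation}\label{opt}
\begin{aligned}
\text{maximize}\quad&\ip{\tA}{\tY}\\
\text{subject to}\quad&\norm{\tY}_*\le rk^{m/2},\qquad \ip{\one^\om}{\tY}=rk^m,\qquad 0\le\tY\le1.
\end{aligned}
\end{equation}
The tensor $\Ys$ is feasible. We say that \eqref{opt} \emph{succeeds} if $\Ys$ is its unique maximizer, and \emph{fails} if $\Ys$ is not a maximizer.

\textbf{Remark on exact partitioning.} Our results concern the exact optimum of \eqref{opt}, without rounding. We make no claim about running time, since computing the tensor nuclear norm is NP-hard in general \citep{FL}.

\begin{theorem}\label{thm:main}
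Consider $\mathcal M(n,m,r,k,p,q)$, where $r,k,p,q$ may depend on $n$, and let $\lambda=(p-q)k^{m/2}$.
\begin{itemize}
\item[(a)] Suppose that $p=O(n^{-\alpha})$ and $q/k=o(p-q)$. If $\liminf\lambda>c_m\Lambda_m(\alpha)$, then \eqref{opt} succeeds with high probability.
\item[(b)] Suppose that $q=\Omega(n^{-\alpha})$, $p\to0$, $k\to\infty$ and $k\le n/2$. Suppose also that $\alpha$ is explicit or that $n-rk=\Omega(n)$. If $\limsup\lambda<c_m\Lambda_m(\alpha)$, then \eqref{opt} fails with probability bounded away from zero. If in addition $\alpha$ is generic, it fails with high probability.
\end{itemize}
\end{theorem}

The condition $q/k=o(p-q)$ only serves to make the zero diagonal negligible. It follows from the other assumptions of (a) when $\alpha>m/2-1$, and so always when $m\le4$. The next theorem evaluates the threshold.

\begin{theorem}\label{thm:book}
If $m=3$ or $\alpha>(m+1)/3$, then $\Lambda_m(\alpha)=\sqrt{\lfloor(m-1)/(\alpha-1)\rfloor}$.
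\end{theorem}

For $m\ge6$ the formula is false at $\alpha=(m+1)/3$. Adding $m-2$ common vertices to the edges of a triangle gives an $\alpha$-sparse hypergraph with $\Lambda=2$, while $t=3$.

The exponent $\alpha=m/2$ is always explicit. It has $t=4$ for $m=3$, $t=3$ for $m=4$, and $t=2$ for $m\ge5$, and it is generic for $m\ge5$. The two theorems therefore give the following.

\begin{corollary}\label{cor}
Fix $r\ge2$ and $a>b>0$. Let $n=rk$, $p=ak^{-m/2}$ and $q=bk^{-m/2}$, and put
\[
\lambda_3=\frac4{\sqrt3},\qquad\lambda_4=\frac{3\sqrt3}2,\qquad\lambda_m=\frac{\sqrt2\,m!}{m^{m/2}}\quad(m\ge5).
\]
If $a-b>\lambda_m$, then \eqref{opt} succeeds with high probability. If $a-b<\lambda_m$, it fails with high probability for $m\ge5$, and with probability bounded away from zero for $m=3,4$.
\end{corollary}

\textbf{Remark on rates.} Theorem~1 of \citet{KH} asserts success when $(p-q)^2/(p(1-q))=\Omega(nm^5\log m/k^{m-1})$. In Corollary~\ref{cor}, the ratio of the two sides has order $n^{m/2-2}$ for all $a>b>0$. The corollary thus contradicts that assertion for every $m\ge5$. The discrepancy comes from their Lemma~1, which bounds $\norm{\tA-\E\tA}$ by $O(\sqrt{np})$. This cannot hold when $np\to0$, because a single edge forces the norm to be at least $1-p$. The correct value in the homogeneous case is as follows.

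\begin{theorem}\label{thm:norm}
Let $\tA$ be the adjacency tensor of the Erd\H{o}s--R\'enyi $m$-uniform hypergraph with edge probability $p=\Theta(n^{-\alpha})$, where $\alpha$ is generic. Then $\norm{\tA-\E\tA}\to c_m\Lambda_m(\alpha)$ in probability. If $m\ge5$ and $p=an^{-m/2}$ with $a>0$ fixed, then in probability
\[
\norm{\tA-\E\tA}\to\sqrt2\,c_m,\qquad\norm{\tA}\to\max\{a,\sqrt2\,c_m\}.
\]
\end{theorem}

The last two limits separate at $a=\sqrt2\,c_m$, where the expected number of edges is asymptotic to $\sqrt2\,(n/m)^{m/2}$.

\subsection{Technical Lemmas}

In Lemmas~\ref{lem:small}--\ref{lem:norm}, $G$ is a random $m$-uniform hypergraph on $[n]$ with independent edges, each of probability at most $p=O(n^{-\alpha})$. Its adjacency tensor is $\tA$, and $\tZ:=\tA-\E\tA$. For $S\subset[n]$, let $G_S$ consist of the edges with at least $m-2$ vertices in $S$, and let $\tA_S$ be its adjacency tensor. We will show that the hypergraphs $G_S$ with $|S|$ bounded account for the whole norm of $\tZ$. They may have many edges, so we first check that they are sparse.

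\begin{lemma}\label{lem:small}
For every fixed $s$, the following hold with high probability.
\begin{itemize}
\item[(i)] Every set $F$ of at most $s$ edges of $G$ satisfies $|V(F)|\ge\alpha|F|$.
\item[(ii)] For every $S$ with $|S|\le s$, the hypergraph $G_S$ is $\alpha$-sparse.
\end{itemize}
\end{lemma}

\begin{proof}
Call $F$ \emph{dense} if $|V(F)|<\alpha|F|$. The expected number of copies of a fixed dense $F$ is $O(n^{|V(F)|-\alpha|F|})=o(1)$. There are finitely many isomorphism types with at most $s$ edges, which proves (i).

For (ii), it suffices by (i) to show that any dense $F\subset E(G_S)$ has a dense subset of size bounded in terms of $s$ and $\alpha$. Call two edges adjacent if they share a vertex outside $S$. Each edge has at most two vertices outside $S$, so $h$ connected edges cover at most $s+h+1$ vertices. They form a dense set if $h=h_0:=\lfloor(s+1)/(\alpha-1)\rfloor+1$. We may therefore assume that each component $C$ of $F$ has fewer than $h_0$ edges.

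The numbers $\xi(C):=|V(C)\setminus S|-\alpha|C|$ then belong to a finite set depending only on $s$ and $\alpha$. Its negative elements are at most $-c$ for some $c>0$. Density of $F$ means that $|V(F)\cap S|+\sum_C\xi(C)<0$. This remains true after we delete all components with $\xi(C)\ge0$. If more than $s/c$ components remain, any $\lfloor s/c\rfloor+1$ of them form a dense set. In either case we obtain a dense set of at most $h_0(s/c+1)$ edges.
\end{proof}

The next proof is a weighted form of the argument of \citet{KST}.

\begin{lemma}\label{lem:shadow}
For every $\eps>0$ there is $\delta>0$ such that, with high probability, every probability vector $w$ on $[n]$ satisfies $\sum_f w_f\le\eps$. The sum is over the $(m-1)$-sets $f$ that are contained in an edge of $G$ and have at least two vertices $v$ with $w_v\le\delta$.
\end{lemma}

\begin{proof}
Choose $h$ with $(\alpha-1)h^2/m>m+2h$, and put $\delta=\eps^{h^2}/(2h^2)$. Assume that Lemma~\ref{lem:small}(i) holds with $s=h^2$. Fix $w$ and an $(m-3)$-set $K$. Call a pair $(i,j)$ \emph{good} if $w_i,w_j\le\delta$ and $K\cup\{i,j\}$ is an $(m-1)$-set contained in an edge. Let $\beta$ be the sum of $w_iw_j$ over good pairs. Since $\sum_K w_K\le1$, it suffices to prove $\beta\le\eps$.

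Sample $i_1,\dots,i_h,j_1,\dots,j_h$ independently from $w$. By two applications of Jensen's inequality, all $h^2$ pairs $(i_a,j_b)$ are good with probability at least $\beta^{h^2}$. The probability that two samples coincide at a vertex of weight at most $\delta$ is at most $2h^2\delta=\eps^{h^2}$. So if $\beta>\eps$, there are $2h$ distinct vertices for which all these pairs are good.

Extend each set $K\cup\{i_a,j_b\}$ to an edge. The resulting set $F$ of edges satisfies $h^2/m\le|F|\le h^2$ and $|V(F)|\le m+2h+|F|<\alpha|F|$. This contradicts Lemma~\ref{lem:small}(i).
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\gamma=(1+\alpha)/2$. There is $D=D(\alpha)$ such that the following holds with high probability. For every permutation $\rho$ of $[n]$ and every $J\in[n]$, at most $DJ$ edges $e$ of $G$ satisfy
\[
\max_{v\in e}\rho(v)\le J\qquad\text{and}\qquad\prod_{v\in e}\rho(v)\le Jn^\gamma.
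\]
\end{lemma}

\begin{proof}
At most $M(1+\log n)^{m-1}$ tuples in $[n]^m$ have product at most $M$. Put $c=(\alpha-1)/4$. For fixed $\rho$ and $J$ and large $n$, the number $X$ of edges in question therefore has mean at most $Jn^{-c}$. Take an integer $D\ge\max\{3,2/c\}$. Then
\[
\mathbb P\{X\ge DJ\}\le\frac{(\E X)^{DJ}}{(DJ)!}\le n^{-cDJ}\le n^{-2J}.
\]
The variable $X$ depends on $\rho$ only through $\rho^{-1}(1),\dots,\rho^{-1}(J)$, for which there are at most $n^J$ choices. The total failure probability is at most $\sum_{J\ge1}n^{-J}=o(1)$.
\end{proof}

We now combine these facts. The division into light and heavy terms is due to Kahn and Szemer\'edi \citep{FKS}. To retain the constant, we show that the heavy terms outside $G_S$ are negligible.

\begin{lemma}\label{lem:local}
For every $\eps>0$ there is $s$ with the following property. Fix a family of $\exp(O(n))$ tuples $(x^{(1)},\dots,x^{(m)})$ of unit vectors. With high probability, for each tuple in the family there is a set $S$ with $|S|\le s$ and
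\[
|\ip{\tZ}{x^{(1)}\otimes\dots\otimes x^{(m)}}|\le\ip{\tA_S}{|x^{(1)}|\otimes\dots\otimes|x^{(m)}|}+\eps.
\]
\end{lemma}

\begin{proof}
For a given tuple, define the probability vector $w_v=\frac1m\sum_j(x^{(j)}_v)^2$. The inner product on the left is $\sum_e\tZ_eb_e$, where $e$ ranges over $m$-sets and $b_e$ is the sum of $\prod_jx^{(j)}_{v_j}$ over the orderings $(v_1,\dots,v_m)$ of $e$. With $C=m!\,m^{m/2}$ we have $|b_e|\le C\sqrt{w_e}$, and $\sum_ew_e\le1$.

Call $e$ \emph{light} if $w_e\le(n\log n)^{-2}$, and \emph{heavy} otherwise. The light terms have total variance at most $C^2p$, and each is bounded by $C/(n\log n)$. By Bernstein's inequality, their sum exceeds $\eps/3$ in absolute value with probability $\exp(-\Omega(n\log n))$. This allows a union bound over the family. The contribution of $\E\tA$ to the heavy terms is at most
\[
Cp\sum_{e\text{ heavy}}\sqrt{w_e}\le Cpn\log n=o(1).
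\]

It remains to bound $\sum|b_e|$ over the heavy edges of $G$. Choose $\eps'>0$ with $C\sqrt{Dt\eps'}\le\eps/3$, and take the corresponding $\delta$ from Lemma~\ref{lem:shadow}. Put $S=\{v:w_v>\delta\}$, so that $|S|\le s:=\lceil1/\delta\rceil$. The edges of $G_S$ contribute at most $\ip{\tA_S}{|x^{(1)}|\otimes\dots\otimes|x^{(m)}|}$. Every other edge has at least three vertices outside $S$.

Let $\rho$ rank the vertices by decreasing weight, so that $w_v\le1/\rho(v)$. Write $J(e)=\max_{v\in e}\rho(v)$ and $R(e)=\prod_{v\in e}\rho(v)$. A heavy edge satisfies $R(e)\le1/w_e<(n\log n)^2$. We divide the heavy edges outside $G_S$ into two classes.

First consider those with $R(e)>J(e)n^\gamma$. Let $M\le2(n\log n)^2$ be a power of two. The edges of this class with $M/2<R(e)\le M$ have $J(e)<Mn^{-\gamma}$. If there are any, Lemma~\ref{lem:rank} with $J=\lceil Mn^{-\gamma}\rceil\le n$ shows that there are at most $2DMn^{-\gamma}$. Each has $w_e\le2/M$. Summing over $M$, this class contributes $O(n^{1-\gamma}\log n)=o(1)$.

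Now consider those with $R(e)\le J(e)n^\gamma$, and let $\pi(e)$ be the vertex of rank $J(e)$. By Lemma~\ref{lem:rank}, at most $DJ$ of them have $J(e)\le J$. Thus \eqref{eq:abel} gives $\sum_ew_{\pi(e)}\le D$. Each set $e\setminus\pi(e)$ has at least two vertices outside $S$, and it lies in at most $t$ edges by Lemma~\ref{lem:small}(i). Lemma~\ref{lem:shadow} now gives
\[
\sum_e\sqrt{w_e}\le\Big(\sum_ew_{\pi(e)}\Big)^{1/2}\Big(\sum_ew_{e\setminus\pi(e)}\Big)^{1/2}\le\sqrt{Dt\eps'}.
\]
So this class contributes at most $\eps/3$.
\end{proof}

For a symmetric tensor $\tT$, let $\eta(\tT)$ be the maximum of $\ip{\tT}{u\otimes x^{(2)}\otimes\dots\otimes x^{(m)}}$ over unit vectors with $u\in L$. Note that $\eta(\tT)\le\norm{\tT}$.

\begin{lemma}\label{lem:norm}
For every $\eps>0$, with high probability $\norm{\tZ}\le c_m\Lambda_m(\alpha)+\eps$. If $k/\log n\to\infty$, then also $\eta(\tZ)\to0$ in probability.
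\end{lemma}

\begin{proof}
For $\eps<1/m$, take $\eps$-nets of the unit spheres of $\mathbb R^n$ and $L$, each with at most $(3/\eps)^n$ points. The maximum modulus of an $m$-linear form on a product of these spheres is at most $(1-m\eps)^{-1}$ times its maximum modulus on the nets. Apply Lemma~\ref{lem:local} to the tuples of net points. By Lemma~\ref{lem:small}(ii), $\norm{\tA_S}\le c_m\Lambda_m(\alpha)$ for all $|S|\le s$. As $\eps$ is arbitrary, the first claim follows.

For the second claim, let $U$ be the union of the edges of $G_S$. Since $\tA_S$ is supported on $U^m$ and a unit vector $u\in L$ is constant on each cluster and zero elsewhere,
\[
\ip{\tA_S}{|u|\otimes|x^{(2)}|\otimes\dots\otimes|x^{(m)}|}\le\norm{\tA_S}\Big(\sum_{v\in U}u_v^2\Big)^{1/2}\le c_m\Lambda_m(\alpha)\max_i\sqrt{\frac{|U\cap V_i|}{k}}.
\]
For an $(m-2)$-set $K$ and $i\in[r]$, the number of edges containing $K$ and a further vertex of $V_i$ has mean at most $knp$. By the Chernoff bound and a union bound, with high probability all these numbers are at most $6knp+2m\log n=o(k)$. Summing over $K\subset S$ gives $|U\cap V_i|=o(k)$, uniformly in $i$ and in $|S|\le s$. This proves the second claim.
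\end{proof}

The last lemma is the usual second moment bound for small subgraphs \citep[Chapter~3]{JLR}.

\begin{lemma}\label{lem:copy}
Let $H$ be a fixed $\alpha$-sparse hypergraph. For each of its vertices $v$, fix a set $U_v\subset[n]$ of size $\Omega(n)$. Suppose that edges appear independently, each with probability at least $q=\Omega(n^{-\alpha})$. With probability bounded away from zero, there is a copy of $H$ in which each $v$ is mapped into $U_v$. If $H$ is strictly $\alpha$-sparse, this holds with high probability.
\end{lemma}

\begin{proof}
Shrink the sets $U_v$ so that they are disjoint and still have size $\Omega(n)$, and lower all edge probabilities to $q$. Let $X$ count the copies. Grouping pairs of copies by their common edges gives
\[
\frac{\operatorname{Var}X}{(\E X)^2}=O\Big(\sum_{\emptyset\ne F\subset E(H)}n^{-|V(F)|}q^{-|F|}\Big).
\]
This is $O(1)$, and it is $o(1)$ in the strict case. Now use $\mathbb P\{X>0\}\ge(\E X)^2/\E X^2$.
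\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (a)]
We follow the subgradient scheme of \citet{CX} and \citet{KH}. The general subgradient bound of \citet{YZ} would lose a factor $\binom m2$. The estimate on $\eta(\tZ)$ lets us avoid this loss.

The assumptions imply $k=\Omega(n^{2\alpha/m})$ and $p/k=o(p-q)$. Let $\tR_{\rm in}$ and $\tR_{\rm out}$ be the indicator tensors of the positions with a repeated index at which $\Ys$ equals $1$ and $0$, respectively. Then
\begin{equation}\label{eq:decomp}
\tA=q\one^\om+(p-q)\Ys+\tN-q\tR_{\rm out},\qquad\tN:=\tZ-p\tR_{\rm in}.
\end{equation}
For a unit vector $x$,
\begin{equation}\label{eq:diag}
|\ip{\tR_{\rm in}}{x^\om}|\le\binom m2\sum_i\Big(\sum_{v\in V_i}x_v^2\Big)\Big(\sum_{v\in V_i}|x_v|\Big)^{m-2}\le\binom m2k^{m/2-1}.
\end{equation}
Hence $\norm{p\tR_{\rm in}}=o(\lambda)$. By Lemma~\ref{lem:norm}, there is a fixed $\eps\in(0,1)$ such that with high probability
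\begin{equation}\label{eq:sigma}
\norm{\tN}+2^m\eta(\tN)\le\sigma:=(1-\eps)\lambda.
\end{equation}

Let $P$ be the orthogonal projection onto $L$, and define
\[
\tQ:=\sum_{j=1}^mP^{\otimes(j-1)}\otimes I\otimes P^{\otimes(m-j)}-(m-1)P^\om.
\]
This is the orthogonal projection that keeps the components with at most one factor in $L^\perp$.

We first bound $\norm{\tQ\tN}_\infty$. It is at most $2m-1$ times the largest absolute average of $\tN$ over a box $\{v\}\times V_{i_2}\times\dots\times V_{i_m}$. The average of $p\tR_{\rm in}$ over a box is $O(p/k)$. There are at most $n^m$ boxes, and each $m$-set occurs at most $(m-1)!$ times in a box. By Bernstein's inequality, with high probability all box averages of $\tZ$ are
\[
O\bigg(\sqrt{\frac{p\log n}{k^{m-1}}}+\frac{\log n}{k^{m-1}}\bigg)=k^{-m/2}\,O\Big(\sqrt{kp\log n}+k^{1-m/2}\log n\Big)=o(k^{-m/2}).
\]
Here we used $\alpha>1$ and $m\ge3$. Thus $\norm{\tQ\tN}_\infty=o(p-q)$.

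Next consider the symmetric tensor $\tW:=k^{-m/2}\Ys+\sigma^{-1}(\tN-\tQ\tN)$. Write a unit vector as $x=u\cos\theta+v\sin\theta$, with unit vectors $u\in L$ and $v\in L^\perp$. Then $|\ip{k^{-m/2}\Ys}{x^\om}|\le\cos^2\theta$. By \eqref{eq:sigma},
\[
|\ip{\tN-\tQ\tN}{x^\om}|=\bigg|\sum_{j=2}^m\binom mj\cos^{m-j}\theta\,\sin^j\theta\,\ip{\tN}{u^{\otimes(m-j)}\otimes v^{\otimes j}}\bigg|\le\sigma\sin^2\theta,
\]
because every term with $j<m$ contains a factor $u$. Hence $\norm{\tW}\le1$. Since $\tQ\Ys=\Ys$, we also have $\ip{\tW}{\Ys}=rk^{m/2}$. So every feasible $\tY$ satisfies
\begin{equation}\label{eq:subgrad}
\ip{\tW}{\Ys-\tY}\ge0.
\end{equation}

Let $\tY\ne\Ys$ be feasible. The sum and box constraints give
\[
d:=\ip{\Ys}{\Ys-\tY}=\tfrac12\norm{\Ys-\tY}_1>0,\qquad\ip{\one^\om}{\Ys-\tY}=0,\qquad\ip{\tR_{\rm out}}{\Ys-\tY}\le0.
\]
Combining these with \eqref{eq:decomp} and \eqref{eq:subgrad}, we obtain
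\[
\ip{\tA}{\Ys-\tY}\ge\big(p-q-\sigma k^{-m/2}-2\norm{\tQ\tN}_\infty\big)d=(\eps-o(1))(p-q)d>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
If $\alpha$ is explicit, let $H=B_t$. By Theorem~\ref{thm:book}, which is proved independently below, $c_m\Lambda(H)>\limsup\lambda$. Otherwise, fix any $\alpha$-sparse $H$ with this property. In both cases $H$ is strictly $\alpha$-sparse if $\alpha$ is generic.

From a suitably placed copy of $H$, we construct a symmetric tensor $\tD\ge0$ that vanishes wherever $\Ys=1$ and satisfies
\begin{equation}\label{eq:D}
\norm{\tD}_*\le1,\qquad\ip{\one^\om}{\tD}=O(1),\qquad\ip{\tA}{\tD}\ge c_m\Lambda(H).
\end{equation}
Let $x\ge0$ be a unit vector supported on the copy and attaining $\Lambda(H)$.

If $\alpha$ is not explicit, then $n-rk=\Omega(n)$. We place the copy among the unclustered vertices and take $\tD=x^\om$.

If $\alpha$ is explicit, split $[n]$ into two sets of size at least $n/4$ so that no cluster meets both. This is possible because $k\le n/2$. Place one spine vertex $v_1$ in the first set, and all other vertices, including a second spine vertex $v_2$, in the second. For signs $s_1,s_2$, let $x(s_1,s_2)$ be obtained by multiplying $x_{v_1}$ by $s_1$ and $x_{v_2}$ by $s_2$. Take
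\[
\tD=\frac14\sum_{s_1,s_2=\pm1}s_1s_2\,x(s_1,s_2)^\om.
\]
This tensor agrees with $x^\om$ at positions where $v_1$ and $v_2$ both occur an odd number of times, and it is zero elsewhere. So it has the required properties.

In both cases Lemma~\ref{lem:copy} supplies the copy with the probability claimed in the theorem. We now move part of the nuclear norm budget from $\Ys$ to $\tD$, and restore the sum constraint by tilting one cluster. Let $z=\one-y^{(1)}$ and $\nu(\tau)=(1+\tau^2(n-k)/k)^{-m/2}$. Define
\[
\tY(\eps,\tau):=(1-\eps)\Big[\nu(\tau)(y^{(1)}+\tau z)^\om+\sum_{i\ge2}y^{(i)\om}\Big]+\eps\,rk^{m/2}\tD.
\]
Then $\tY(0,0)=\Ys$, and $\norm{\tY(\eps,\tau)}_*\le rk^{m/2}$ for $0\le\eps\le1$.

Fix a large $n$. At $(0,0)$, the partial derivatives of $\ip{\one^\om}{\tY(\eps,\tau)}$ in $\eps$ and $\tau$ are
\[
-rk^m+rk^{m/2}\ip{\one^\om}{\tD}<0\qquad\text{and}\qquad mk^{m-1}(n-k)>0.
\]
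By the implicit function theorem, the sum constraint holds along a smooth curve $\tau=\tau(\eps)$ with $\tau(0)=0$ and $\tau'(0)>0$. For small $\eps>0$, all entries on this curve are nonnegative. Those in $V_1^m$ equal $(1-\eps)\nu(\tau)$, those in $V_i^m$ for $i\ge2$ are at most $(1-\eps)(1+\tau^m)$, and all others are $O(\eps)$. Hence the curve is feasible for small $\eps>0$.

Define the empirical densities
\[
\hat p:=\frac{\ip{\tA}{\Ys}}{rk^m},\qquad\hat q:=\frac{\ip{\tA}{y^{(1)\otimes(m-1)}\otimes z}}{k^{m-1}(n-k)}.
\]
Differentiating along the curve gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\eps}\ip{\tA}{\tY(\eps,\tau(\eps))}\Big|_{\eps=0}=rk^{m/2}\Big[\ip{\tA}{\tD}-(\hat p-\hat q)k^{m/2}-\hat q\,\ip{\one^\om}{\tD}\Big].
\end{equation}
With $\kappa_j=\prod_{i=0}^{j-1}(1-i/k)$, we have $\E(\hat p-\hat q)=p\kappa_m-q\kappa_{m-1}\le p-q$. With random diagonal entries this expectation equals $p-q$. Under either convention, $\hat p$ and $\hat q$ have variance at most $m!\,p/k^m$. Since $p\to0$, with high probability $(\hat p-\hat q)k^{m/2}\le\lambda+o(1)$ and $\hat q=o(1)$. By \eqref{eq:D}, the derivative \eqref{eq:deriv} is then positive, so $\Ys$ is not a maximizer.
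\end{proof}

\subsection{Proof of Theorem~\ref{thm:book}}

\begin{proof}
The book $B_t$ gives the lower bound. For the upper bound, let $H$ be $\alpha$-sparse with edge set $E\ne\emptyset$, and let $x\ge0$ be a unit vector. Let $K$ consist of $m-2$ vertices with the largest entries, and let $U$ be the set of other vertices. Every edge has at least two vertices in $U$. For distinct $v,w\in e$,
\begin{equation}\label{eq:top}
x_e\le x_K\,x_vx_w.
\end{equation}

For nonempty $F\subset E$, the integer $\operatorname{sur}(F):=|V(F)|-|F|$ is at least $(\alpha-1)|F|>0$. If $m=3$, this gives $\operatorname{sur}(F)\ge m-2$. If $\alpha>(m+1)/3$, we even have
\begin{equation}\label{eq:surplus}
\operatorname{sur}(F)\ge m-1.
\end{equation}
Indeed, this is clear for $|F|\le2$, and for $|F|\ge3$ it follows from $3(\alpha-1)>m-2$. In both cases $|V(F)\cap U|\ge|F|$. Hall's theorem gives an injection $\pi:E\to U$ with $\pi(e)\in e$. Choose one that minimizes $\sum_ex_{\pi(e)}$.

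List the vertices of $U\setminus\pi(E)$ as $a_1,a_2,\dots$ with $x_{a_1}\ge x_{a_2}\ge\cdots$. For every edge $e$, draw an arc from $\pi(e)$ to each other vertex of $e\cap U$. If there is a directed path from $v$ to $a_j$, then
\begin{equation}\label{eq:exchange}
x_v\le x_{a_j}.
\end{equation}
Otherwise, shifting $\pi$ one step along the path would replace $v$ by $a_j$ in $\pi(E)$ and decrease the sum.

Let $j(e)$ be the largest $j$ such that $a_j$ is reachable from $\pi(e)$, with $j(e)=0$ if there is none. Put $F_j=\{e:j(e)\le j\}$. If $e\in F_j$ and $\pi(e')\in e$, then $e'\in F_j$. Therefore
\begin{equation}\label{eq:closed}
V(F_j)\subset K\cup\pi(F_j)\cup\{a_1,\dots,a_j\},
\end{equation}
and so $(\alpha-1)|F_j|\le m-2+j$. We have $1/(\alpha-1)<(t+1)/(m-1)\le t$. For $j\ge1$ it follows that $|F_j|<(t+1)+t(j-1)$, that is,
\begin{equation}\label{eq:count}
|F_j|\le tj.
\end{equation}

Let $W_0,W_1,W_2$ be the sums of $x_v^2$ over $\pi(F_0)$, $\pi(E\setminus F_0)$ and $U\setminus\pi(E)$, respectively. These three sets partition $U$. For $e\notin F_0$, the second vertex $w$ of a path from $\pi(e)$ to $a_{j(e)}$ belongs to $e$, and $x_w\le x_{a_{j(e)}}$ by \eqref{eq:exchange}. By \eqref{eq:top}, the Cauchy--Schwarz inequality, \eqref{eq:count} and \eqref{eq:abel},
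\begin{equation}\label{eq:outer}
\sum_{e\notin F_0}x_e\le x_K\sum_{e\notin F_0}x_{\pi(e)}x_{a_{j(e)}}\le x_K\sqrt{tW_1W_2}\le x_K\sqrt t\,\frac{W_1+W_2}2.
\end{equation}

If $\alpha>(m+1)/3$, then $F_0$ is empty by \eqref{eq:surplus} and \eqref{eq:closed}. Suppose instead that $m=3$. Then $|F_0|\le1/(\alpha-1)$, so $2|F_0|\le t$. For each $e\in F_0$ choose $w(e)\in e\cap U$ different from $\pi(e)$. By \eqref{eq:closed}, the pairs $\{\pi(e),w(e)\}$ form a multigraph on $\pi(F_0)$. Each component has the same number $h$ of vertices and edges, and $h\ge2$.

Let $\mu$ be the largest adjacency eigenvalue of such a component. If the component is simple, the trace of the squared adjacency matrix gives $\mu^2\le2h$. Otherwise it is a tree with one doubled edge. It is then bipartite, so $-\mu$ is also an eigenvalue, and the trace gives $\mu^2\le h+2\le2h$. In both cases $\mu\le\sqrt t$. By \eqref{eq:top},
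\begin{equation}\label{eq:core}
\sum_{e\in F_0}x_e\le x_K\sqrt t\,\frac{W_0}2.
\end{equation}

Finally, put $W=W_0+W_1+W_2$. The $m$ numbers $x_v^2$ $(v\in K)$, $W/2$, $W/2$ sum to $1$. Adding \eqref{eq:outer} and \eqref{eq:core} and applying the AM--GM inequality, we get
\[
\sum_ex_e\le\sqrt t\,x_K\frac W2\le\sqrt t\,m^{-m/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}

\begin{proof}
Lemma~\ref{lem:norm} gives the upper bound on $\norm{\tZ}$. Since $\alpha$ is generic, there are strictly $\alpha$-sparse hypergraphs $H$ with $\Lambda(H)$ arbitrarily close to $\Lambda_m(\alpha)$. By Lemma~\ref{lem:copy}, each appears with high probability. Testing against a nonnegative maximizer supported on the copy gives
\[
\norm{\tA}\ge c_m\Lambda(H),\qquad\norm{\tZ}\ge c_m\Lambda(H)-O(p).
\]
This proves the first claim.

Now let $m\ge5$ and $p=an^{-m/2}$, so that $\Lambda_m(m/2)=\sqrt2$. Regard $[n]$ as a single cluster, and put $u=\one/\sqrt n$. Then $\tA=a\,u^\om+\tZ-p\tR_{\rm in}$. The last term has norm $O(1/n)$ by \eqref{eq:diag}, and $\eta(\tZ)\to0$ by Lemma~\ref{lem:norm}. So with high probability, uniformly over $x=u\cos\theta+v\sin\theta$ with $v\perp u$ a unit vector,
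\[
\ip{\tA}{x^\om}=a\cos^m\theta+\ip{\tZ}{v^\om}\sin^m\theta+o(1).
\]
Hence $a-o(1)\le\norm{\tA}\le\max\{a,\norm{\tZ}\}+o(1)$. A copy of $B_2$ gives $\norm{\tA}\ge\sqrt2\,c_m$, and the second claim follows.
\end{proof}

\section{Concluding Remarks}

In sparse high-order planted models, the tensor nuclear norm program weighs the planted clusters against small configurations in the noise. We identified the best such configuration in a range that includes the sparsest scale $n^{-m/2}$ for every order, and showed that beating it is enough for exact partitioning.

Several cases remain open. For $m\ge4$ and $\alpha\le(m+1)/3$ we have no closed formula for $\Lambda_m(\alpha)$, and our matching failure result needs linearly many unclustered vertices. At the jumps of the step function we located the threshold for success with high probability, but not the limiting probability of success just below it. Finally, the obstructions occupy few entries of the tensor, so rounding the solution or deleting overlapping hyperedges may lower the threshold.

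\end{document}
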